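\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\wl}{$1$-\textsf{WL}}
\newcommand{\rwl}{$1$-\textsf{RWL}}
\newcommand{\rgcn}{\textsf{R-GCN}}
\newcommand{\comp}{\textsf{CompGCN}}
\newcommand{\compmlp}{\textsf{CompGCN+MLP}}
\newcommand{\ReLU}{\mathsf{ReLU}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\UPD}{\mathsf{UPD}}
\newcommand{\CR}{C_{\mathsf{R}}}
\newcommand{\CW}{C_{\mathsf{WR}}}
\newcommand{\hb}{\bm{h}}
\newcommand{\mb}{\bm{m}}
\newcommand{\zb}{\bm{z}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mE}{\bm{E}}

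\title{Weisfeiler and Leman Go Compositional:\\ A Trichotomy for All Composition Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks for multi-relational graphs often form messages by applying a fixed composition map to a vertex feature and a relation vector. The Compositional GCN is known to match the relational Weisfeiler--Leman test when this map can scale vectors, and to fall short for summation and concatenation. Other maps have not been classified, and the dimension they require is unknown. Here, we answer both questions for every composition map, without any regularity assumption. Namely, a map reaches the test if and only if it is not of the form $f(x)+g(z)$. Further, the number of parallel copies of the map needed on $n$-vertex graphs is exactly one, of order $\log n$, or infinite, and a single combinatorial invariant determines which. For continuous maps on graphs with $r$ relations, the middle case is of order $r$. For continuous semialgebraic maps, we determine the joint dependence on $n$ and $r$ up to constant factors and attain it with plain $\tanh$ layers. For example, point-wise multiplication needs dimension one, whereas $\max(x,z)$ and $\ReLU(x+z)$ need dimension $r-1$ or $r$ in the worst case.
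\end{abstract}

\section{Introduction}
Graph neural networks (GNNs)~\citep{Sca2009,Gil2017} compute vertex features by repeatedly exchanging messages along edges. Their ability to tell vertices apart coincides with that of the $1$-dimensional Weisfeiler--Leman algorithm (\wl)~\citep{Mor2019,Xu2019}. The resources needed to reach this limit are by now well studied. The dimension dropped from $n$ to $O(\log n)$~\citep{Aam2022}, and then to one for analytic activation functions~\citep{Ami2023,Bra2024}.

In a multi-relational graph, a message must also convey the type of the edge along which it travels. For this purpose, \rgcn~\citep{Sch2018} keeps one matrix per relation. \comp~\citep{Vas2020} keeps only one vector per relation and merges it with the neighbor's feature through a fixed \emph{composition map} $\phi$. The main theorem of \citet{Bar2022} states that both architectures have the power of the multi-relational \wl{} (\rwl). For \comp, it asserts the existence of a suitable $\phi$; the proof covers maps that express vector scaling and uses dimension up to $n$. The same work shows that summation and concatenation only reach a weaker test. \citet{Hua2023} extended the positive result to link prediction, for three message functions that are all linear in the vertex feature.

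However, these results concern individual maps. They do not say which property of $\phi$ is responsible for full expressivity, and they do not cover non-linear choices such as the maximum or the message $\ReLU(x+z)$ used in implementations of GINE~\citep{Hu2020}. Nor do they say whether two fully expressive maps can require very different dimensions.

\paragraph{Present Work.} Here, we classify all composition maps by expressive power and by the number of \emph{channels}, i.e., parallel copies of the map, that they need. For point-wise maps, this number is the feature dimension. Specifically:
\begin{itemize}
\item We replace the sufficient condition of \citet{Bar2022} by an exact one. \comp{} matches the \rwl{} if and only if $\phi$ is not of the form $f(x)+g(z)$ (Theorem~\ref{thm:power}).
\item We prove a trichotomy for arbitrary functions $\phi$. On $n$-vertex graphs, the optimal number of channels is $1$, $\Theta(\log n)$, or $\infty$ (Theorem~\ref{thm:main}). The lower bound holds for exact real arithmetic and arbitrary update functions. It rests on a Ramsey-type lemma for matrices with a single-exponential bound.
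\item For continuous maps on a connected domain and $r$ relations, we show that the three cases become $1$, $\Theta(r)$, and $\infty$ (Theorem~\ref{thm:rel}). For continuous semialgebraic maps, we give matching bounds for every pair $(n,r)$, attained by the ordinary \comp{} layer with $\tanh$ activation (Theorem~\ref{thm:semi}).
\end{itemize}
Subsection~\ref{app:related} of the appendix discusses earlier work and the ideas we borrow from it.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $\NN=\{0,1,\dots\}$. Vectors are row vectors, and $\log$ is the natural logarithm. A \emph{graph} is a labeled, multi-relational graph $G=(V(G),R_1(G),\dots,R_r(G),\ell)$, where $V(G)$ is finite, each $R_i(G)$ is a set of undirected edges, and $\ell\colon V(G)\to\NN$. It is \emph{unlabeled} if $\ell$ is constant. The $R_i$-neighbors of $v$ form the set $N_i(v)$. For two functions on $V(G)$, the symbol $\equiv$ means that they induce the same partition.

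\paragraph{The Relational Weisfeiler--Leman Algorithm.} Given a coloring with classes $Q_1,\dots,Q_q$, the \emph{count matrix} $\mM(v)$ in $\NN^{q\times r}$ of a vertex $v$ has entries $\mM(v)_{ji}=|N_i(v)\cap Q_j|$. The two tests of \citet{Bar2022} start from $\CR^{(0)}=\CW^{(0)}=\ell$. In the \rwl, two vertices share a color under $\CR^{(t+1)}$ if and only if they share a color under $\CR^{(t)}$ and have the same count matrix with respect to $\CR^{(t)}$. The \emph{weak} \rwl{} computes $\CW^{(t+1)}$ from $\CW^{(t)}$ in the same way, but compares only the row sums and the column sums of the count matrices. There is a graph with four vertices and two relations in which $\CR^{(1)}$ separates two vertices that the weak test never separates~\citep[Proposition~3]{Bar2022}.

\paragraph{Compositional Networks.} A \emph{composition map} is any function $\phi\colon X\times\RR^b\to\RR^c$ with $\emptyset\neq X\subseteq\RR^d$. Its version with $D$ \emph{channels} is
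\[
\phi^D\big((x^1,\dots,x^D),(z^1,\dots,z^D)\big)=\big(\phi(x^1,z^1),\dots,\phi(x^D,z^D)\big).
\]
For instance, if $\phi(x,z)=xz$, then $\phi^D$ is point-wise multiplication in dimension $D$. A \emph{$\phi$-network} with $D$ channels has initial features $\hb_v^{(0)}$ in $X^D$ that depend only on $\ell(v)$. For $t>0$, it computes
\begin{equation}\label{eq:net}
\mb_v^{(t)}=\sum_{i\in[r]}\sum_{w\in N_i(v)}\phi^D\big(\hb_w^{(t-1)},\zb_i^{(t)}\big),\qquad
\hb_v^{(t)}=\UPD^{(t)}\big(\hb_v^{(t-1)},\mb_v^{(t)}\big)\in X^D,
\end{equation}
where the relation vectors $\zb_i^{(t)}$ are parameters and the functions $\UPD^{(t)}$ are arbitrary. Our lower bounds hold for all $\phi$-networks. Our upper bounds use two special cases, with separate parameters in each layer:
\begin{align*}
\comp\colon&\quad \UPD(\hb,\mb)=\sigma(\hb\mW_0+\mb\mW_1+\bm\beta),\\
\compmlp\colon&\quad \UPD(\hb,\mb)=\ReLU(\hb\mW_0+\mb\mW_1+\bm\beta)\,\mW_2.
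\end{align*}
The first is the layer of \citet{Bar2022}, including the bias used in their proofs. For this layer, we take $X=\sigma(\RR)^d$, the set of vectors that one channel can output, and we set $\sign(0)=1$. The second need only take values in $X^D$ on the inputs that occur.

A network \emph{simulates} the \rwl{} on $G$ if, for all $t\geq0$ and all $v$ and $w$ in $V(G)$,
\[
\CR^{(t)}(v)=\CR^{(t)}(w)\ \Longleftrightarrow\ \hb_v^{(t)}=\hb_w^{(t)}.
\]
The definition for the weak test is analogous. As in \citet{Bar2022}, the parameters may depend on $G$. Finite families of graphs are covered by taking their disjoint union.

\section{Composition Maps and the Relational Weisfeiler--Leman Algorithm}\label{sec:power}
In the following, we determine the expressive power of a composition map. We call $\phi$ \emph{separable} if $\phi(x,z)=f(x)+g(z)$ on $X\times\RR^b$ for some functions $f$ and $g$. Equivalently, the \emph{mixed difference}
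\[
\Delta_\phi(x,x';z,z')=\phi(x,z)-\phi(x,z')-\phi(x',z)+\phi(x',z')
\]
vanishes identically. Summation and concatenation are separable. The next result shows that separability is the only obstruction.

\begin{theorem}\label{thm:power}
Let $\phi$ be a composition map and let $G$ be a graph with $n$ vertices.
\begin{itemize}
\item[(a)] If $\phi$ is separable, then $\CW^{(t)}(v)=\CW^{(t)}(w)$ implies $\hb_v^{(t)}=\hb_w^{(t)}$ in every $\phi$-network.
\end{itemize}
Further, let $\sigma$ be $\sign$ or $\ReLU$, and let $X=\sigma(\RR)^d$.
\begin{itemize}
\item[(b)] If $\phi$ is not separable, then a \comp{} with $n$ channels simulates the \rwl{} on $G$.
\item[(c)] If $\phi(x,z)=f(x)+g(z)$ with $f$ and $g$ non-constant, then a \comp{} with $n$ channels simulates the weak \rwl{} on $G$.
\end{itemize}
\end{theorem}

Since the weak test is strictly weaker, \comp{} can simulate the \rwl{} on every graph if and only if $\phi$ is not separable. Taking $\phi(x,z)=xz$ recovers Theorem~2 of \citet{Bar2022}, including its statement on \rgcn, because a \comp{} with point-wise multiplication is an \rgcn. Taking summation or concatenation recovers their Theorem~4.

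\paragraph{On the Number of Channels.} For $\sigma=\sign$, a linear number of channels cannot be avoided. Take an unlabeled graph with one relation and $n-1$ different degrees. Each coordinate of $\hb_v^{(1)}$ is a threshold function of the degree of $v$, so $dD\geq n-2$. This bottleneck is due to the update function. We next isolate the cost that is due to $\phi$.

\section{Limitations and Optimal Dimensions}\label{sec:dim}
Let $D_\phi(n,r)$ be the least $D\geq1$ such that, on every graph with at most $n$ vertices and $r$ relations, some $\phi$-network with $D$ channels simulates the \rwl. It is $\infty$ if no such $D$ exists. We write $D_\phi(n,*)=\sup_r D_\phi(n,r)$ and $D_\phi(*,r)=\sup_n D_\phi(n,r)$.

\paragraph{The Interaction Number.} An \emph{$N$-grid} of $\phi$ consists of points $x_1,\dots,x_N$ in $X$ and $z_1,\dots,z_N$ in $\RR^b$ such that
\[
\Delta_\phi(x_j,x_{j'};z_i,z_{i'})\neq0\qquad\text{for all } j\neq j' \text{ and } i\neq i'.
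\]
The \emph{interaction number} $\iota(\phi)$ is the supremum of all $N$ for which an $N$-grid exists. Thus $\iota(\phi)=1$ exactly for separable maps. For the following examples, let $X$ be a box with non-empty interior.

A non-zero bilinear map has $\iota(\phi)=\infty$. Indeed, choose $e$ and $z$ with $\phi(e,z)\neq0$, take distinct $x_j$ on a line in direction $e$, and let $z_i=iz$.

For $\phi=\max$, $x<x'$, and $z<z'$, the mixed difference is minus the length of $[x,x']\cap[z,z']$. Hence $2$-grids exist. An increasingly ordered $3$-grid would need both $z_2<x_2$ and $x_2<z_2$, so $\iota(\max)=2$. The same holds for $\min(x,z)$, $|x-z|$, and $\ReLU(x+z)$, each of which is a non-zero multiple of $\max(x,\pm z)$ plus a separable map.

Our main result shows that this invariant determines the growth of the number of channels.

\begin{theorem}\label{thm:main}
Let $\phi$ be any composition map, let $\iota=\iota(\phi)$, and let $n\geq16$.
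\begin{itemize}
\item If $\iota=\infty$, then $D_\phi(n,*)=1$.
\item If $2\leq\iota<\infty$, then $D_\phi(n,*)=\Theta(\log n)$. More precisely,
\[
\frac{\log n}{2000\,\iota}\ \leq\ D_\phi(n,*)\ \leq\ \Big\lceil\frac{8\log n}{\log\iota}\Big\rceil .
\]
\item If $\iota=1$, then $D_\phi(n,*)=\infty$.
\end{itemize}
The upper bounds are attained by \compmlp{} with at most $n$ hidden units per layer.
\end{theorem}

Hence no function $\phi$, however irregular, has a worst-case requirement of two channels, of $\log\log n$ channels, or of $\sqrt n$ channels. The lower bound is witnessed by a graph that does not depend on $\phi$, and extra layers can offset it only in proportion to their number.

\begin{proposition}\label{prop:depth}
For every $n\geq16$, there is an unlabeled graph with at most $n$ vertices and the following property. Let $\iota(\phi)<\infty$, and suppose that layer $L$ of a $\phi$-network with $D$ channels separates all pairs of vertices that $\CR^{(2)}$ separates. Then $LD\geq\log n/(1000\,\iota(\phi))$.
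\end{proposition}

The proof finds two vertices and two relations whose mixed difference vanishes in all $LD$ channels at once. The main step shows that the message table of each channel can be partitioned into separable parts, such that naming the part of a random entry takes $O(\iota(\phi))$ bits on average. These costs add up over the channels, which leads to a single-exponential bound on the size of the graph.

\paragraph{Dependence on the Number of Relations.} Knowledge graphs often have few relations and many vertices. In this regime, the middle case is linear in $r$.

\begin{theorem}\label{thm:rel}
Let $X$ be connected and let $\phi$ be continuous with $2\leq\iota(\phi)<\infty$. Then, for all $r\geq1$,
\[
\frac{r-1}{\iota(\phi)-1}\ \leq\ D_\phi(*,r)\ \leq\ r .
\]
\end{theorem}

For $\max(x,z)$ and $\ReLU(x+z)$, the optimal dimension is therefore $r-1$ or $r$. The relation vectors of one layer then hold about $r^2$ numbers, compared with $r$ numbers for multiplication. Table~\ref{tab} summarizes the three cases.

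\begin{table}[t]
\centering
\caption{Channels needed to simulate the \rwl. The last column assumes $r\geq2$ and a continuous map on a connected domain.}\label{tab}
\begin{tabular}{llcc}\toprule
$\iota(\phi)$ & Examples & $D_\phi(n,*)$ & $D_\phi(*,r)$\\\midrule
$\infty$ & real or complex product, circular correlation & $1$ & $1$\\
finite, $\geq2$ & $\max$, $\min$, $|x-z|$, $\ReLU(x+z)$ & $\Theta(\log n)$ & $\Theta(r)$\\
$1$ & sum, difference, concatenation & $\infty$ & $\infty$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Optimal Bounds for the Plain \comp{} Layer.} A map is \emph{semialgebraic} if its graph is a Boolean combination of finitely many polynomial inequalities. This includes all maps in Table~\ref{tab} and every fixed $\ReLU$ network. For such maps, the hidden layer of \compmlp{} is unnecessary, and we can treat $n$ and $r$ together. For $n,r\geq2$, let
\[
B(n,r)=\min\Big\{r,\ \frac{\log n}{\log(2+\log n/\log r)}\Big\}.
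\]

\begin{theorem}\label{thm:semi}
Let $\sigma=\tanh$, let $X=(-1,1)^d$, and let $\phi$ be continuous and semialgebraic.
\begin{itemize}
\item If $\iota(\phi)=\infty$, then on every graph a \comp{} with one channel simulates the \rwl.
\item If $2\leq\iota(\phi)<\infty$, then $D_\phi(n,r)=\Theta(B(n,r))$ for all $n,r\geq2$, with constants depending only on $\phi$. The upper bound is attained by \comp.
\end{itemize}
\end{theorem}

Finally, analytic maps never fall into the middle case, and their parameters can be chosen without knowing the graph. This extends the dimension-one results of \citet{Ami2023} and \citet{Bra2024} to every analytic composition map that Theorem~\ref{thm:power} does not rule out.

\begin{proposition}\label{prop:analytic}
Let $\phi$ be analytic and not separable on $\RR^d\times\RR^b$. Consider a \comp{} with one channel and $\sigma=\tanh$. Draw its parameters, and an initial feature in $(-1,1)^d$ for each label, independently from distributions with densities. With probability one, it simulates the \rwl{} on all graphs, with any number of relations.
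\end{proposition}

\section{Conclusion}
Here, we classified the composition maps of \comp. Non-separability is necessary and sufficient to match the \rwl, and the interaction number decides whether one channel suffices or $\Theta(\log n)$ are needed. Thus, maps with the same expressive power can differ by an unbounded factor in dimension. Our upper bounds assume exact arithmetic and make no claim about precision or training. The bounds in Theorem~\ref{thm:main} match for each fixed $\phi$, but they leave a gap in their dependence on $\iota(\phi)$.

\begin{thebibliography}{99}\small
\bibitem[Aamand et~al.(2022)]{Aam2022} A.~Aamand, J.~Y. Chen, P.~Indyk, S.~Narayanan, R.~Rubinfeld, N.~Schiefer, S.~Silwal, and T.~Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. In \emph{NeurIPS}, 2022.
\bibitem[Amir et~al.(2023)]{Ami2023} T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In \emph{NeurIPS}, 2023.
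\bibitem[Barcel\'o et~al.(2022)]{Bar2022} P.~Barcel\'o, M.~Galkin, C.~Morris, and M.~Romero. Weisfeiler and Leman go relational. In \emph{Learning on Graphs}, 2022. arXiv:2211.17113.
\bibitem[Bochnak et~al.(1998)]{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Bravo et~al.(2024)]{Bra2024} C.~Bravo, A.~Kozachinskiy, and C.~Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.
\bibitem[Erd\H{o}s(1945)]{Erd1945} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.
\bibitem[Erd\H{o}s and R\'enyi(1963)]{ER1963} P.~Erd\H{o}s and A.~R\'enyi. On two problems of information theory. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 8:229--243, 1963.
\bibitem[Gilmer et~al.(2017)]{Gil2017} J.~Gilmer, S.~S. Schoenholz, P.~F. Riley, O.~Vinyals, and G.~E. Dahl. Neural message passing for quantum chemistry. In \emph{ICML}, 2017.
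\bibitem[Hu et~al.(2020)]{Hu2020} W.~Hu, B.~Liu, J.~Gomes, M.~Zitnik, P.~Liang, V.~Pande, and J.~Leskovec. Strategies for pre-training graph neural networks. In \emph{ICLR}, 2020.
\bibitem[Huang et~al.(2023)]{Hua2023} X.~Huang, M.~Romero, \.{I}.~\.{I}. Ceylan, and P.~Barcel\'o. A theory of link prediction via relational Weisfeiler-Leman on knowledge graphs. In \emph{NeurIPS}, 2023.
\bibitem[Khalife and Basu(2023)]{Kha2023} S.~Khalife and A.~Basu. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.
\bibitem[Kojelis and Lutz(2026)]{Koj2026} D.~Kojelis and C.~Lutz. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993, 2026.
\bibitem[K\H{o}v\'ari et~al.(1954)]{KST} T.~K\H{o}v\'ari, V.~T. S\'os, and P.~Tur\'an. On a problem of K.~Zarankiewicz. \emph{Colloq. Math.}, 3:50--57, 1954.
\bibitem[Kummer et~al.(2026)]{Kum2026} L.~Kummer, S.~Moustafa, A.~Ehrlich, F.~Bause, M.~Nennstiel, P.~A. Wa{\l}\k{e}ga, and N.~M. Kriege. A unifying relational perspective on expressive lottery tickets. arXiv:2608.18819, 2026.
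\bibitem[Morris et~al.(2019)]{Mor2019} C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.
\bibitem[Pollack and Roy(1993)]{PR1993} R.~Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 316:573--577, 1993.
\bibitem[Scarselli et~al.(2009)]{Sca2009} F.~Scarselli, M.~Gori, A.~C. Tsoi, M.~Hagenbuchner, and G.~Monfardini. The graph neural network model. \emph{IEEE Trans. Neural Networks}, 20:61--80, 2009.
\bibitem[Schlichtkrull et~al.(2018)]{Sch2018} M.~Schlichtkrull, T.~N. Kipf, P.~Bloem, R.~van~den Berg, I.~Titov, and M.~Welling. Modeling relational data with graph convolutional networks. In \emph{ESWC}, 2018.
\bibitem[Vashishth et~al.(2020)]{Vas2020} S.~Vashishth, S.~Sanyal, V.~Nitin, and P.~Talukdar. Composition-based multi-relational graph convolutional networks. In \emph{ICLR}, 2020.
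\bibitem[Warren(1968)]{War1968} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.
\bibitem[Xu et~al.(2019)]{Xu2019} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.
\end{thebibliography}

\appendix

\section{Appendix}

\subsection{Related Work}\label{app:related}

\paragraph{Relational GNNs.} The closest results are Theorems~1, 2, and~4 of \citet{Bar2022}, from whom we take both tests and the \comp{} formalism. Our layer-by-layer construction follows their scheme, which goes back to \citet{Mor2019}. The graph in Proposition~\ref{prop:depth} superimposes many copies of their four-vertex example. \citet{Hua2023} characterize relational and conditional message passing, and \citet{Kum2026} show that sparse subnetworks can retain the power of the \rwl{} when each relation has its own learnable message network. To our knowledge, no earlier work gives an exact criterion for composition maps or lower bounds on the dimension that a given map requires.

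\paragraph{Resources for Simulating the \wl.} \citet{Aam2022} obtain messages of $O(\log n)$ bits by random hashing and a union bound over pairs of vertices. The upper bound in Theorem~\ref{thm:main} uses the same strategy. Their lower bounds concern the bit length of messages and the number of $\ReLU$ units, whereas ours allow real messages and arbitrary updates. \citet{Ami2023} and \citet{Bra2024} reach dimension one, and we borrow their use of generic analytic parameters and of linear independence over $\QQ$. Assuming Schanuel's conjecture, \citet{Koj2026} reach dimension one with integer weights. These works do not consider composition maps. \citet{Kha2023} rule out networks of bounded size with piecewise polynomial activations by applying the pigeonhole principle within one piece. Our bounds for $B(n,r)$ combine this idea with counting and random constructions familiar from coin weighing~\citep{ER1963}.

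\subsection{Tools}\label{app:tools}
Besides Ramsey's theorem, we use the following known results.
\begin{itemize}
\item[(T1)] Call $E\subseteq[m]^2$ \emph{$N$-free} if it contains no product of two sets of size $N$. For $N\geq2$, such a set has at most $(N-1)^{1/N}m^{2-1/N}+Nm$ elements~\citep{KST}.
\item[(T2)] If $\mu$ in $\RR^r$ has $p\geq1$ non-zero entries and $y$ is uniform in $\{0,1\}^r$, then $\Pr[\mu\cdot y=0]\leq\binom{p}{\lfloor p/2\rfloor}2^{-p}\leq p^{-1/2}$~\citep{Erd1945}.
\item[(T3)] A real analytic function on a connected open set either vanishes identically or has a zero set of measure zero.
\item[(T4)] Sets and functions that are first-order definable from semialgebraic ones are semialgebraic. A semialgebraic set has finitely many connected components. A real semialgebraic function $f$ on an open set is analytic on a dense open semialgebraic subset, and $A(x,f(x))=0$ for some non-zero polynomial $A$~\citep{BCR}.
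\item[(T5)] Let $\chi$ be a semialgebraic function on $X\times\RR^b$ with finitely many values. There is a constant $\kappa$ such that, for any $z_1,\dots,z_m$, at most $(m+1)^\kappa$ tuples $(\chi(x,z_1),\dots,\chi(x,z_m))$ occur as $x$ varies. This holds because $O(m)$ polynomials of bounded degree in $d$ variables have $O(m^d)$ sign patterns~\citep{War1968,PR1993}.
\end{itemize}

\begin{lemma}\label{lem:kst}
Let $N\geq2$, let $E\subseteq[m]^2$ be $N$-free, and let $\delta=|E|/m^2$. Then $\delta\leq3m^{-1/N}$. If $N=2$ and $m\geq2$, then also $\delta\leq m^{-1/4}$.
\end{lemma}
\begin{proof}
The first bound is trivial for $m\leq2^N$. Otherwise, $m^{1-1/N}\geq2^{N-1}\geq N$, and (T1) gives $\delta\leq2m^{-1/N}+N/m\leq3m^{-1/N}$.

For $N=2$, two columns share at most one row, so the row sizes $e_j$ satisfy $\sum_je_j(e_j-1)\leq m(m-1)$. By convexity, $\delta m(\delta m-1)\leq m-1$, and hence $\delta^2m^2\leq2m-1$. For $m\geq3$, this is at most $m^{3/2}$, as required. For $m=2$, we have $\delta\leq3/4<2^{-1/4}$.
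\end{proof}

\section{Missing Proofs in Section~\ref{sec:power}}
We first reduce all upper bounds of the paper to a statement about matrices. An \emph{assignment} is a tuple $a=(x_1,\dots,x_q;z_1,\dots,z_r)$ in $X^q\times(\RR^b)^r$. It describes one channel, by giving a feature for each color and a vector for each relation. For $\mM$ in $\RR^{q\times r}$, let
\[
\langle\mM,a\rangle=\sum_{j\in[q]}\sum_{i\in[r]}\mM_{ji}\,\phi(x_j,z_i).
\]
We say that $a$ \emph{detects} $\mM$ if $\langle\mM,a\rangle\neq0$. A list of assignments detects a set of matrices if each matrix is detected by some assignment in the list. If $\phi(x,z)=f(x)+g(z)$, then
\begin{equation}\label{eq:sep}
\langle\mM,a\rangle=\sum_j\Big(\sum_i\mM_{ji}\Big)f(x_j)+\sum_i\Big(\sum_j\mM_{ji}\Big)g(z_i).
\end{equation}
Given reals $s_1<\dots<s_q$, the tuple $(x_j)$, and any assignment containing it, is \emph{$\sigma$-realizable} if there are $\alpha$ and $\beta$ in $\RR^d$ with $x_j=\sigma(s_j\alpha+\beta)$ for all $j$.

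An \emph{$n$-test set} is a set of at most $\binom n2$ non-zero matrices in $\ZZ^{q\times r}$, for some $q\leq n$, whose real span has dimension at most $n$. It is \emph{weak} if each of its matrices has a non-zero row sum or column sum.

\begin{lemma}\label{lem:reduce}
Let $G$ have at most $n$ vertices and $r$ relations. If every $n$-test set is detected by $D$ assignments, then a \compmlp{} with $D$ channels and at most $n$ hidden units per layer simulates the \rwl{} on $G$. If, for all $s_1<\dots<s_q$, the assignments can be chosen $\sigma$-realizable, then so does a \comp{} with $D$ channels and activation $\sigma$. For separable $\phi$, the same holds with weak test sets and the weak \rwl.
\end{lemma}
\begin{proof}
Let $C^{(t)}$ denote the coloring to be simulated. We construct functions $s^{(t)}\colon V(G)\to\RR$ with $s^{(t)}\equiv C^{(t)}$, starting with $s^{(0)}=\ell$.

Suppose that $s^{(t)}$ takes the values $s_1<\dots<s_q$ on the classes $Q_1,\dots,Q_q$. Let $\mE_j$ be the $q\times r$ matrix with a one in position $(j,1)$ and zeros elsewhere. Consider the matrices
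\begin{itemize}
\item $\mE_j-\mE_{j'}$ for $j<j'$, and
\item $\mM(v)-\mM(w)$, once for each pair $\{v,w\}$ that $C^{(t+1)}$ separates and $C^{(t)}$ does not.
\end{itemize}
There are at most $\binom n2$ of them, and their span has dimension at most $(q-1)+(n-q)$. So they form an $n$-test set, which is weak in the weak case. Let the assignments $a^k=(x_1^k,\dots,x_q^k;z_1^k,\dots,z_r^k)$, for $k$ in $[D]$, detect it. Set
\[
\hb_v^{(t)}=(x_j^1,\dots,x_j^D)\ \text{ for } v\in Q_j,\qquad \zb_i^{(t+1)}=(z_i^1,\dots,z_i^D).
\]
The matrices of the first kind ensure that $\hb^{(t)}\equiv C^{(t)}$. The $k$th channel of $\mb_v^{(t+1)}$ is $\langle\mM(v),a^k\rangle$. By the matrices of the second kind, vertices with different colors under $C^{(t+1)}$ therefore have different pairs $(\hb_v^{(t)},\mb_v^{(t+1)})$. Vertices with equal colors have equal pairs; in the weak case, this follows from Equation~\ref{eq:sep}. Choose a column vector $\bm u^{(t+1)}$ that is not orthogonal to any difference of two distinct pairs, and let $s^{(t+1)}(v)=(\hb_v^{(t)},\mb_v^{(t+1)})\,\bm u^{(t+1)}$. Then $s^{(t+1)}\equiv C^{(t+1)}$.

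It remains to compute $\hb^{(t)}$, for $t\geq1$, by a layer of the required form. If the assignments are $\sigma$-realizable, then $\hb_v^{(t)}=\sigma(s^{(t)}(v)\bm\alpha+\bm\beta)$ for some $\bm\alpha$ and $\bm\beta$ in $\RR^{dD}$. We take $\mW_0$ and $\mW_1$ to be the upper and lower blocks of $\bm u^{(t)}\bm\alpha$. In general, let $s_0=s_1-1$ and use the hidden units $\ReLU(s^{(t)}(v)-s_{l-1})$ for $l$ in $[q]$. The matrix $(\ReLU(s_j-s_{l-1}))_{j,l\in[q]}$ is triangular with a positive diagonal, so some $\mW_2$ maps its rows to the prescribed features.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power} in the main text]
Item~(a) follows by induction on $t$. If $\hb^{(t)}$ is constant on the classes of $\CW^{(t)}$, then each channel of $\mb_v^{(t+1)}$ equals $\langle\mM(v),a\rangle$ for an assignment $a$ that does not depend on $v$. By Equation~\ref{eq:sep}, this value depends only on the row and column sums of $\mM(v)$.

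For the other items, fix $s_1<\dots<s_q$. Let $\bm1$ be the all-one vector and $o=\sigma(-\bm1)$. Note that $\sigma(x)=x$ on $X$. For $x$ in $X$, $j$ in $[q]$, and large $\theta$, the realizable tuple $x_l=\sigma(x+\theta(s_l-s_j)\bm1)$ satisfies
\begin{equation}\label{eq:step}
x_j=x\qquad\text{and}\qquad x_l=o\ \text{ for all } l<j.
\end{equation}

For~(b), we have $\Delta_\phi(x,x';z,z')=\Delta_\phi(x,o;z,z')-\Delta_\phi(x',o;z,z')$. Hence there are $x$, $z$, and $z'$ with $\Delta_\phi(x,o;z,z')\neq0$. Let $\mM\neq0$, let $j$ be its last non-zero row, and let $\mM_{ji}\neq0$. Consider four assignments as in Equation~\ref{eq:step}, with $x_j$ in $\{x,o\}$, with $z_i$ in $\{z,z'\}$, and with all other relation vectors equal to $z'$. The alternating sum of their values $\langle\mM,a\rangle$ is $\mM_{ji}\Delta_\phi(x,o;z,z')\neq0$. Thus one of them detects $\mM$.

For~(c), suppose first that column $i$ of $\mM$ has a non-zero sum. By Equation~\ref{eq:sep}, varying $z_i$ changes $\langle\mM,a\rangle$. If instead some row sum is non-zero, let $j$ be the last such row and choose $x$ with $f(x)\neq f(o)$. Switching between $x_j=x$ and $x_j=o$ in Equation~\ref{eq:step} changes $\langle\mM,a\rangle$. In both cases, a realizable assignment detects $\mM$.

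Now take an $n$-test set, weak in case~(c). As long as one of its matrices is undetected, add a realizable assignment that detects it. Each step lowers the dimension of the common kernel of the chosen maps $\langle\cdot,a\rangle$ within the span of the test set. Hence at most $n$ steps occur, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:dim}}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:depth}}
A \emph{rectangle} in a table $A\colon[q]^2\to\RR^c$ consists of two distinct rows $j,j'$ and two distinct columns $i,i'$. It is \emph{flat} if the mixed difference $\Delta_A(j,j';i,i')$ vanishes. The lower bound rests on the following lemma.

\begin{lemma}\label{lem:flat}
Let $N\geq2$ and $K\geq1$. Let $A_1,\dots,A_K\colon[q]^2\to\RR^c$ be tables in each of which every $N\times N$ subtable contains a flat rectangle. If $q\geq e^{52NK}$, then some rectangle is flat in all $K$ tables.
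\end{lemma}
\begin{proof}
Sample rows $J_0,J_1,\dots$ and columns $I_0,I_1,\dots$ independently and uniformly from $[q]$. For a cell $(j,i)$ and $k$ in $[K]$, let $\tau_k(j,i)$ be the least $m\geq1$ such that
\begin{equation}\label{eq:witness}
A_k(j,i)=A_k(j,I_b)+A_k(J_a,i)-A_k(J_a,I_b)
\end{equation}
for some $a$ and $b$ in $[m]$. Let it be $\infty$ if there is no such $m$.

We first bound the tail of $\tau_k(J_0,I_0)$ by a standard leave-one-out argument. Fix $k$ and $m\geq1$. Call a position $(a,b)$ in $\{0,\dots,m-1\}^2$ \emph{isolated} if $\Delta_{A_k}(J_a,J_{a'};I_b,I_{b'})\neq0$ for all $a'\neq a$ and $b'\neq b$ in $\{0,\dots,m-1\}$. The set of isolated positions is $N$-free. Otherwise, the corresponding $N$ rows would be distinct, as would the $N$ columns, and they would form a subtable without a flat rectangle. By symmetry, all positions are isolated with the same probability. Moreover, $(0,0)$ is isolated if and only if $\tau_k(J_0,I_0)\geq m$. Lemma~\ref{lem:kst} thus gives
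\[
\Pr[\tau_k(J_0,I_0)\geq m]\leq3m^{-1/N}.
\]
By rounding up, this also holds for real $m\geq1$. Hence
\[
\mathbb{E}[\log\tau_k(J_0,I_0)]=\int_0^\infty\Pr[\tau_k(J_0,I_0)\geq e^y]\,dy\leq3N .
\]

We can therefore fix $J_1,J_2,\dots$ and $I_1,I_2,\dots$ such that the average of $\sum_k\log\tau_k(j,i)$ over all cells is at most $3NK$. By Markov's inequality, at least half of the cells satisfy $\prod_k\tau_k(j,i)\leq e^{6NK}$. Give each such cell a \emph{code} $(a_1,b_1,\dots,a_K,b_K)$, where the positive integers $a_k,b_k\leq\tau_k(j,i)$ witness Equation~\ref{eq:witness} for $A_k$. The product of the entries of a code is at most $T=e^{12NK}$. Hence the number of codes is at most
\[
\sum_{a_1,b_1,\dots,a_K,b_K\geq1}\frac{T^2}{(a_1b_1\cdots a_Kb_K)^2}=T^2\Big(\frac{\pi^2}{6}\Big)^{2K}\leq e^{25NK},
\]
where we used $(\pi^2/6)^2<e$.

Some code is thus shared by a set $E$ of cells of density at least $\frac12e^{-25NK}$. Since $e^{NK}\geq e^2>6$, this exceeds $3e^{-26NK}\geq3q^{-1/2}$. By Lemma~\ref{lem:kst}, $E$ contains the four cells of a rectangle. On $E$, Equation~\ref{eq:witness} expresses each $A_k$ as a function of $j$ plus a function of $i$. So this rectangle is flat in all tables.
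\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth} in the main text]
Let $q=\lfloor n^{1/4}\rfloor$, so that $q\geq2$ and $q\geq n^{1/8}$. The graph has $q$ relations. It has vertices $u_0,u_1,\dots,u_q$, with $\{u_0,u_j\}$ in $R_j$ for $j$ in $[q]$. Further, it has a \emph{test vertex} for each set $\{(j,i),(j',i')\}\subseteq[q]^2$ with $j\neq j'$ and $i\neq i'$. This vertex is joined to $u_j$ in $R_i$ and to $u_{j'}$ in $R_{i'}$. In total, there are $1+q+q^2(q-1)^2/2\leq q^4\leq n$ vertices.

For $j$ in $[q]$, we have $|N_i(u_j)|=(q-1)^2$ for $i\neq j$, and $|N_j(u_j)|=(q-1)^2+1$. Hence $u_1,\dots,u_q$ receive distinct colors under $\CR^{(1)}$, and all test vertices receive distinct colors under $\CR^{(2)}$.

Given a network, define $K=LD$ tables, one for each layer $t$ in $[L]$ and each channel. The entry $(j,i)$ is that channel of $\phi^D(\hb_{u_j}^{(t-1)},\zb_i^{(t)})$. In each table, every subtable of side $N=\iota(\phi)+1\leq2\iota(\phi)$ contains a flat rectangle. Suppose that a rectangle with rows $j,j'$ and columns $i,i'$ is flat in all tables. Then the test vertices $\{(j,i),(j',i')\}$ and $\{(j,i'),(j',i)\}$ receive the same vector $\mb^{(t)}$ for every $t$ in $[L]$. They start with the same feature, so they have the same feature in layer $L$, a contradiction. Lemma~\ref{lem:flat} now gives $\frac18\log n\leq\log q<104\,\iota(\phi)LD$, which implies the claim.
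\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in the main text]
The case $\iota=1$ follows from Theorem~\ref{thm:power}(a) and the four-vertex graph of \citet[Proposition~3]{Bar2022}. The lower bound for finite $\iota$ is Proposition~\ref{prop:depth} with $L=2$.

For the upper bounds, fix an $N$-grid with $N\geq2$. Draw an assignment $a$ by choosing each $x_j$ and each $z_i$ independently and uniformly among the corresponding $N$ points of the grid. Let $\mM$ be a matrix with $\mM_{ji}\neq0$, and condition on all choices except $x_j$ and $z_i$. Then
\[
\langle\mM,a\rangle=\mM_{ji}\,\phi(x_j,z_i)+f(x_j)+g(z_i)
\]
for some functions $f$ and $g$. The mixed difference of this expression on any rectangle of the grid is $\mM_{ji}\Delta_\phi\neq0$. So its zero set is $2$-free, and Lemma~\ref{lem:kst} shows that $a$ misses $\mM$ with probability at most $N^{-1/4}$.

Take $D=\lceil8\log n/\log N\rceil$ independent assignments. They fail to detect a given $n$-test set with probability at most $\binom n2N^{-D/4}<1$. Now apply Lemma~\ref{lem:reduce}, with $N=\iota$ if $\iota$ is finite and with $N=n^8$ otherwise.
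\end{proof}

\subsection{Proof of Theorem~\ref{thm:rel}}
The next two lemmas will also be used for Theorem~\ref{thm:semi}.

\begin{lemma}\label{lem:weigh}
Let $z$ and $z'$ be in $\RR^b$, and let $(x_j)$ and $(x'_j)$ be in $X^q$. Suppose that the $q$ vectors $\phi(x_j,z)-\phi(x_j,z')$ are linearly independent over $\QQ$, and that so are the $q$ vectors $\phi(x'_j,z')$. Then every $n$-test set in $\ZZ^{q\times r}$ is detected by $r$ assignments. For $n,r\geq2$, it is detected by $O(B(n,r))$ assignments. In both cases, each assignment has $(x_j)$ or $(x_j')$ as its first part.
\end{lemma}
\begin{proof}
The assignment $(x'_1,\dots,x'_q;z',\dots,z')$ detects all integer matrices with a non-zero row sum. For $y$ in $\{0,1\}^r$, let $a_y$ have first part $(x_j)$, with $z_i=z$ if $y_i=1$ and $z_i=z'$ otherwise. If the rows $\mM_1,\dots,\mM_q$ of an integer matrix $\mM$ all sum to zero, then
\[
\langle\mM,a_y\rangle=\sum_j(\mM_j\cdot y)\big(\phi(x_j,z)-\phi(x_j,z')\big).
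\]
So $a_y$ detects $\mM$ as soon as some row has a non-zero inner product with $y$. From each test matrix whose rows all sum to zero, select a non-zero row and divide it by the greatest common divisor of its entries. It suffices to find vectors $y$ such that each selected vector $\mu$ has $\mu\cdot y\neq0$ for one of them.

Since the entries of $\mu$ sum to zero, the first $r-1$ unit vectors suffice. This gives the bound $r$.

Now let $\lambda=\log n/\log r$, and choose $k$ vectors $y$ independently and uniformly. We show that $k=O(\log n/\log(2+\lambda))$ suffices. Additive constants can be ignored, because $2+\lambda\leq n^2$. If $\lambda<1$, take $k=\lceil2\log_2n\rceil$ and use $\Pr[\mu\cdot y=0]\leq1/2$. If $\lambda\geq1$, take
\[
p=\big\lceil\sqrt{2+\lambda}\,\big\rceil,\qquad k=\Big\lceil\max\Big\{1+p\log_2(r+1),\ \frac{4\log n}{\log p}\Big\}\Big\rceil .
\]
A selected vector with at most $p$ non-zero entries reduces modulo $2$ to one of at most $(r+1)^p$ non-zero vectors. The probability that one of these is orthogonal modulo $2$ to all $k$ vectors is at most $(r+1)^p2^{-k}\leq1/2$. By (T2), the probability that one of the other selected vectors is missed is at most $\binom n2p^{-k/2}<1/2$. So a suitable choice exists. Finally, $p\log_2(r+1)=O(\sqrt\lambda\log r)=O(\log n/\sqrt\lambda)$, and $\log p\geq\frac12\log(2+\lambda)$. Thus $k$ has the claimed size.
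\end{proof}

\begin{lemma}\label{lem:hard}
Let $q\geq2$ and $s\geq1$, and let $S\subseteq\NN^r$ be a set of vectors with entry sum at most $s$. Let $n\geq qs+q^2|S|^2$, and suppose that $D=D_\phi(n,r)$ is finite. Then there are $D$ assignments $(x^k_1,\dots,x^k_q;z^k_1,\dots,z^k_r)$ such that, for all $j<j'$ and all distinct $\mu$ and $\nu$ in $S$,
\begin{equation}\label{eq:hard}
\sum_{i\in[r]}(\mu_i-\nu_i)\big(\phi(x_j^k,z_i^k)-\phi(x_{j'}^k,z_i^k)\big)\neq0\qquad\text{for some } k\in[D].
\end{equation}
\end{lemma}
\begin{proof}
For $j$ in $[q]$, take a set $U_j$ of $s$ vertices with label $j$. For all $j<j'$ and all $(\mu,\nu)$ in $S^2$, add a vertex $v(j,j',\mu,\nu)$ with label $0$. For each $i$, give it $\mu_i$ neighbors in $U_j$ and $\nu_i$ neighbors in $U_{j'}$ with respect to $R_i$. Take a network with $D$ channels that simulates the \rwl{} on this graph. Let $x_j^k$ be the $k$th channel of the initial feature of label $j$, and let $z_i^k$ be the $k$th channel of $\zb_i^{(1)}$. For $\mu\neq\nu$, the coloring $\CR^{(1)}$ separates $v(j,j',\mu,\nu)$ from $v(j,j',\nu,\mu)$. So their vectors $\mb^{(1)}$ differ, which is Equation~\ref{eq:hard}.
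\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rel} in the main text]
Since $\phi$ is not separable, there are $z$ and $z'$ such that $\phi(\cdot,z)-\phi(\cdot,z')$ is non-constant. After swapping them if necessary, $\phi(\cdot,z')$ is non-constant as well. A non-constant continuous map on a connected set has a coordinate whose range contains an interval. Hence it takes arbitrarily many values that are linearly independent over $\QQ$. Lemmas~\ref{lem:weigh} and~\ref{lem:reduce} give the upper bound.

For the lower bound, let $\iota=\iota(\phi)$. Choose $s$ such that every homogeneous linear system with $r$ unknowns, fewer than $r$ equations, and coefficients in $\{0,1\}$ has a non-zero integer solution of $\ell_1$-norm at most $s$. This is possible because there are finitely many such systems. Let $S$ contain all vectors in $\NN^r$ with entry sum at most $s$. By Ramsey's theorem, choose $q$ such that every coloring of the pairs from $[q]$ with $r2^r$ colors has a monochromatic set of size $\iota+1$. Apply Lemma~\ref{lem:hard} with $n$ large, and suppose that $1+D(\iota-1)<r$. In particular, $D<r$.

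For $j<j'$ and $k$ in $[D]$, let $\delta^k_{jj'}(i)=\phi(x_j^k,z_i^k)-\phi(x_{j'}^k,z_i^k)$. We claim that, for some pair $j<j'$, each of the $D$ functions $\delta^k_{jj'}$ takes at most $\iota$ values. Otherwise, color each pair by a channel $k$ and a set of $\iota+1$ relations on which $\delta^k_{jj'}$ is injective. A monochromatic set of size $\iota+1$ then yields an $(\iota+1)$-grid, which is impossible.

Fix such a pair. We seek a non-zero $\xi$ in $\ZZ^r$ whose entries sum to zero over each level set of each $\delta^k_{jj'}$. It suffices to impose $\sum_i\xi_i=0$ and at most $\iota-1$ further equations per channel. These are fewer than $r$ equations, so there is a non-zero solution of $\ell_1$-norm at most $s$. Its positive part $\mu$ and its negative part $\nu$ are distinct elements of $S$ that violate Equation~\ref{eq:hard}. Hence $D(\iota-1)\geq r-1$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:semi} and Proposition~\ref{prop:analytic}}
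Throughout, $\sigma=\tanh$ and $X=(-1,1)^d$. Given an open interval $I$ and reals $s_1<\dots<s_q$, let $\Omega$ be the convex open set of all $(\alpha,\beta)$ in $\RR^2$ with $\alpha s_j+\beta\in I$ for all $j$. Suppose that $x_1,\dots,x_q$ in $X$ agree in all coordinates but one, and that this coordinate of $x_j$ is $\tanh(\alpha s_j+\beta)$. Then $(x_j)$ is realizable, using slope zero in the other coordinates.

\begin{lemma}\label{lem:indep}
Let $I$ be an open interval.
\begin{itemize}
\item[(a)] If $F$ is analytic on $I$ and not a polynomial, and $\mu$ in $\RR^q$ is non-zero, then $\sum_j\mu_jF(\alpha s_j+\beta)$ does not vanish identically on $\Omega$.
\item[(b)] If $f\colon\tanh(I)\to\RR$ is semialgebraic and non-constant, then $f\circ\tanh$ is not a polynomial on $I$.
\end{itemize}
\end{lemma}
\begin{proof}
For~(a), suppose that the sum vanishes. Differentiating $k\geq0$ times with respect to $\alpha$ at $\alpha=0$ gives $F^{(k)}(\beta)\sum_j\mu_js_j^k=0$ for all $\beta$ in $I$. No derivative of $F$ vanishes identically, so $\sum_j\mu_js_j^k=0$ for all $k$. Since Vandermonde matrices are invertible, $\mu=0$.

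For~(b), use (T4) to choose a non-zero polynomial $A$ with $A(x,f(x))=0$. Suppose that $f\circ\tanh$ equals a polynomial $p$, which must be non-constant. The meromorphic function $A(\tanh y,p(y))$ vanishes on $I$ and hence everywhere. Since $\tanh$ has period $\pi\sqrt{-1}$, for each real $y$ the polynomial $A(\tanh y,\cdot)$ vanishes at the infinitely many values $p(y+k\pi\sqrt{-1})$ with $k$ in $\ZZ$. Thus $A=0$, a contradiction.
\end{proof}

A \emph{slice} of $\phi$ is a real function of two real variables, obtained by keeping one output coordinate and fixing all but one coordinate of $x$ and all but one coordinate of $z$. The fixed coordinates of $x$ must lie in $(-1,1)$.

\begin{lemma}\label{lem:one}
Let $I$ and $J$ be open intervals, and let $\varphi$ be a slice that is analytic on $\tanh(I)\times J$. Suppose that $F(y)=\varphi(\tanh y,z)-\varphi(\tanh y,z')$ is not a polynomial on $I$, for some $z$ and $z'$ in $J$. Then on every graph a \comp{} with one channel simulates the \rwl.
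\end{lemma}
\begin{proof}
For a non-zero integer matrix $\mM$, the function
\[
\Phi_{\mM}(\alpha,\beta,z_1,\dots,z_r)=\sum_{j,i}\mM_{ji}\,\varphi\big(\tanh(\alpha s_j+\beta),z_i\big)
\]
is analytic on $\Omega\times J^r$. Let $i$ be a non-zero column of $\mM$. Changing $z_i$ from $z'$ to $z$ changes $\Phi_{\mM}$ by $\sum_j\mM_{ji}F(\alpha s_j+\beta)$. By Lemma~\ref{lem:indep}(a), $\Phi_{\mM}$ is not identically zero. By (T3), some point avoids the zero sets of all these countably many functions. It gives one realizable assignment that detects every non-zero integer matrix, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\begin{lemma}\label{lem:alt}
A semialgebraic map $\phi$ satisfies at least one of the following.
\begin{itemize}
\item[(I)] On some open box, $\phi$ is analytic and not separable.
\item[(II)] There are finitely many semialgebraic maps $f_p\colon X\to\RR^c$ and $g_p\colon\RR^b\to\RR^c$, for $p$ in $[P]$, and a dense open set $U\subseteq X\times\RR^b$, such that each $(x,z)$ in $U$ satisfies $\phi(x,z)=f_p(x)+g_p(z)$ for some $p$.
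\end{itemize}
\end{lemma}
\begin{proof}
Suppose that (I) fails. By (T4), $\phi$ is analytic on a dense open set with finitely many connected components. It suffices to treat one component $W$ and one output coordinate $\varphi$. Indeed, we can then combine the functions obtained for the different coordinates in all possible ways.

On an open box inside $W$, we have $\varphi(x,z)=f(x)+g(z)$, where $f$ and $g$ are semialgebraic. Choose non-zero polynomials $A$ and $A'$ with $A(x,f(x))=0$ and $A'(z,g(z))=0$ on this box. Both have positive degree in their last variable. Let $H(x,z,y)$ be the resultant of $A(x,u)$ and $A'(z,y-u)$ with respect to $u$. The analytic function $H(x,z,\varphi(x,z))$ vanishes on the box, where $u=f(x)$ is a common root. Hence it vanishes on $W$.

Restrict to the dense open subset of $W$ on which the leading coefficients of $A$ and $A'$ in their last variable are non-zero. There, $\varphi(x,z)$ is the sum of a complex root of $A(x,\cdot)$ and a complex root of $A'(z,\cdot)$, and hence the sum of their real parts. Let $f_k(x)$ be the $k$th smallest real part of a root of $A(x,\cdot)$, counted with multiplicity, and let it be zero where the leading coefficient vanishes. Define $g_l(z)$ from $A'$ in the same way. These finitely many functions are semialgebraic by (T4), and the pairs $(f_k,g_l)$ are as required.
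\end{proof}

\begin{lemma}\label{lem:lower}
If $\phi$ is continuous, semialgebraic, and satisfies (II), then there is a constant $\varepsilon>0$ such that $D_\phi(n,r)\geq\varepsilon B(n,r)$ for all $n,r\geq2$.
\end{lemma}
\begin{proof}
We may assume that $D=D_\phi(n,r)$ is finite. Let $\chi(x,z)$ be the least $p$ with $\phi(x,z)=f_p(x)+g_p(z)$, or zero if there is none. Let $\kappa$ be an integer as in (T5) for $\chi$. For an integer $s\geq2$, set
\[
m=(s+1)^{DP}+1\qquad\text{and}\qquad q=m^2(2s+1)^{\kappa D}+1 .
\]
Then $m\leq qs+q^2m^2\leq s^{\kappa'D}$ for a constant $\kappa'$ that depends only on $\phi$. We claim that
\begin{equation}\label{eq:claim}
s^{\kappa'D}>\min\Big\{n,\binom{r+s}{s}\Big\}.
\end{equation}
Suppose not. Then there is a set $S$ of $m$ vectors in $\NN^r$ with entry sum at most $s$, and Lemma~\ref{lem:hard} applies to it. Since $\phi$ is continuous, its conclusion survives small perturbations of the assignments. So we may assume that all points $(x_j^k,z_i^k)$ lie in $U$.

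For $j$ in $[q]$, the \emph{$j$-profile} of $\mu$ in $S$ is the array of the sums
\[
\sum_{i\,:\,\chi(x_j^k,z_i^k)=p}\mu_i\qquad\text{for } k\in[D] \text{ and } p\in[P].
\]
There are fewer than $m$ possible profiles, so two distinct vectors $\mu$ and $\nu$ in $S$ have the same $j$-profile. For each $j$, record such a pair $(\mu,\nu)$. Record also the values $\chi(x_j^k,z_i^k)$, for all $k$ and for the at most $2s$ indices $i$ with $\mu_i+\nu_i>0$. By (T5), there are at most $m^2(2s+1)^{\kappa D}<q$ possible records. Hence two indices $j<j'$ have the same record. For their common pair $(\mu,\nu)$ and every $k$, the sum in Equation~\ref{eq:hard} equals
\[
\sum_{p\in[P]}\big(f_p(x_j^k)-f_p(x_{j'}^k)\big)\sum_{i\,:\,\chi(x_j^k,z_i^k)=p}(\mu_i-\nu_i)=0 .
\]
This contradiction proves Equation~\ref{eq:claim}.

Now let $\lambda=\log n/\log r$, $u=\lceil2+\lambda\rceil$, and $s=u^2$. If $r\leq u$, then $\binom{r+s}{s}\geq(s/r)^r\geq s^{r/2}$. If $r>u$, then
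\[
\binom{r+s}{s}\geq\binom{r+s}{u}\geq\Big(\frac{r+u^2}{u}\Big)^u\geq r^{u/2}\geq\sqrt n .
\]
In both cases, Equation~\ref{eq:claim} gives $2\kappa'D\geq\min\{r,\log n/\log s\}$. Since $\log s\leq4\log(2+\lambda)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semi} in the main text]
Suppose that (I) holds. At some point of the box, some output coordinate has a non-zero mixed partial derivative with respect to a coordinate of $x$ and a coordinate of $z$. The corresponding slice $\varphi$ is analytic and semialgebraic, and $\varphi(\cdot,z)-\varphi(\cdot,z')$ is non-constant for some $z$ and $z'$. By Lemmas~\ref{lem:indep}(b) and~\ref{lem:one}, a \comp{} with one channel suffices on every graph. Theorem~\ref{thm:main} then forces $\iota(\phi)=\infty$.

If (II) holds, then $D_\phi(n,n)$ is unbounded by Lemma~\ref{lem:lower}, and Theorem~\ref{thm:main} forces $\iota(\phi)<\infty$. By Lemma~\ref{lem:alt}, (I) therefore holds if $\iota(\phi)=\infty$, and (II) holds otherwise. This proves the first item and the lower bound in the second.

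For the upper bound, let $\psi\colon X\to\RR^c$ be continuous, semialgebraic, and non-constant. Some coordinate of $\psi$ is non-constant along some axis-parallel segment in $X$. By (T4), it is analytic on this segment except at finitely many points. By continuity, it restricts to a non-constant analytic function $f$ on an open subsegment. By Lemma~\ref{lem:indep} and (T3), the $q$ numbers $f(\tanh(\alpha s_j+\beta))$ are linearly independent over $\QQ$ for almost all $(\alpha,\beta)$ in $\Omega$. So there is a realizable tuple $(x_j)$ for which the vectors $\psi(x_j)$ are linearly independent over $\QQ$.

Choose $z$ and $z'$ as in the proof of Theorem~\ref{thm:rel}, and apply this observation to $\phi(\cdot,z)-\phi(\cdot,z')$ and to $\phi(\cdot,z')$. By Lemma~\ref{lem:weigh}, every $n$-test set is detected by $O(B(n,r))$ realizable assignments. Lemma~\ref{lem:reduce} completes the proof.
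\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:analytic} in the main text]
Some mixed partial derivative of $\phi$ with respect to a coordinate of $x$ and a coordinate of $z$ is not identically zero. By (T3), it is non-zero at a point of $X\times\RR^b$. For the corresponding slice and suitable $z$ and $z'$, the function $F$ of Lemma~\ref{lem:one} is non-constant and bounded on $I=\RR$. So it is not a polynomial, and on each graph some \comp{} with one channel simulates the \rwl.

Fix a graph, a layer $t$, and two vertices $v$ and $w$ that $\CR^{(t)}$ separates. The difference $\hb_v^{(t)}-\hb_w^{(t)}$ is an analytic function of finitely many parameters and initial features, on a connected open domain. We have just seen that it is not identically zero. By (T3), it is non-zero with probability one. Up to isomorphism, there are only countably many choices of the graph, $t$, $v$, and $w$. So, with probability one, all these differences are non-zero. Conversely, vertices of the same color always have the same feature, by induction on $t$ in Equation~\ref{eq:net}.
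\end{proof}

\end{document}
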